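# Aggregation with Gaps and Gluts: When Monotonicity Forces Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilities over Belnap-Dunn logic can be ordered by information: one assignment may give every formula at least as much support as another. We ask which rules for merging the entire belief sets of finitely many agents, over a finite set of atoms, are monotone in this order and respect unanimity. We show that every such rule coincides with one fixed weighted average on an explicit convex set of profiles. Neither continuity nor formula-wise independence is assumed, and the set is optimal up to its boundary. With at least two atoms, a continuous rule of this kind can deviate from averaging in two ways only: by erasing states that support a single literal, and by completing states that lack a single literal. It follows, again for at least two atoms, that a continuous pooling rule for classical probabilities has a monotone and unanimous extension to gaps and gluts if and only if it is linear.

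## 1 Introduction

An agent with classical credences cannot become more confident of one proposition without becoming less confident of another. This changes once evidence for and against a proposition are recorded separately. New evidence may then close a gap or open a glut while all earlier support remains in place. When the beliefs of several agents are merged, it is natural to require that a pure gain in support by one of them does not cause a loss of support for the group.

Klein, Majer and Rafiee Rad (2021) develop a theory of probability over the logic of Belnap (1977) and Dunn (1976) in which such gains can be expressed. They also propose five aggregation policies. One is weighted averaging. The *credulous*, *cautious*, *optimist* and *pessimist* policies instead take maxima or minima of the agents' probabilities for $\varphi$ and $\neg\varphi$. All five are monotone in their inputs and respect unanimity. Yet only averaging can be applied to all formulas at once without violating the axioms of probability (see also Bílková et al., 2020). This leaves open whether some other way of merging entire belief sets has both properties. Such a rule need not work formula by formula. It might, for instance, be credulous about the atoms and use the agents' remaining beliefs to find coherent values for compound formulas.

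The standard characterizations of linear pooling do not settle the matter. They assume that the group's probability for a proposition depends only on the individual probabilities for that proposition (Aczél and Wagner, 1980; McConway, 1981; Dietrich and List, 2017). Monotonicity, in turn, places no constraint at all on classical pooling, since no two distinct classical assignments are comparable.

We show that it is a strong constraint once gaps and gluts are admitted. After fixing the setting (Sections 2 and 3), we state three results (Section 4). First, every monotone and unanimous rule is a weighted average on all profiles that satisfy certain explicit linear inequalities. With two or more atoms, these profiles include agents who are certain of incompatible classical theories. Second, the inequalities cannot be relaxed beyond their boundary. Third, for continuous rules and at least two atoms, we determine the directions in which the aggregate can differ from the average on any profile whatsoever. The first result is proved in Section 5 and the other two in Section 6.

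## 2 Logical Preliminaries

Fix a set $\mathrm{Prop}$ of $n\geq 1$ atoms and let $\mathrm{Lit}$ be the set of its $2n$ literals. Formulas are built from atoms with $\neg$, $\wedge$ and $\vee$. A **state** is a subset of $\mathrm{Lit}$, and $\Sigma$ is the set of all states. A state supports the literals it contains. Support extends to all formulas by the De Morgan laws, double negation and the usual clauses for $\wedge$ and $\vee$.

We write $[\varphi]$ for the set of states supporting $\varphi$. By disjunctive normal form, the sets $[\varphi]$ are exactly the **proper up-sets** of $(\Sigma,\subseteq)$, that is, the upward closed sets other than $\Sigma$ and the empty set.

A **non-standard probability assignment** is a map $p$ from formulas to $[0,1]$ such that $[\varphi]\subseteq[\psi]$ implies $p(\varphi)\leq p(\psi)$, and $p(\varphi\wedge\psi)+p(\varphi\vee\psi)=p(\varphi)+p(\psi)$. We use the following representation.

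**Fact 1** (Klein et al., 2021, Theorem 4). *For every non-standard probability assignment $p$ there is a unique probability measure $\mu$ on $\Sigma$ with $p(\varphi)=\mu([\varphi])$ for all $\varphi$.*

Conversely, every probability measure on $\Sigma$ induces an assignment. We identify the two and write $\mathbb P$ for the resulting simplex. Thus $p_i$ and $\mu_i$ always denote the same beliefs. The mass of a state $x$ is $\mu(x)$, and $\delta_x$ is the point mass at $x$.

A measure is **regular** if all states have positive mass. It is **classical** if it is concentrated on states that contain exactly one of $q$ and $\neg q$ for each atom $q$.

**Definition 1.** The **information order** on $\mathbb P$ is given by $p\preceq p'$ iff $p(\varphi)\leq p'(\varphi)$ for all $\varphi$.

This is the usual stochastic order on the poset $\Sigma$ (Kamae et al., 1977). We shall work with its elementary increments. Let $V$ be the space of signed measures on $\Sigma$ with total mass $0$. For $v\in V$, write $v\succeq0$ if $v(U)\geq0$ for all up-sets $U$.

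**Definition 2.** A **step** in direction $\ell$ is a pair $e=(x,y)$ of states with $\ell\notin x$ and $y=x\cup\{\ell\}$. We identify it with $\delta_y-\delta_x\in V$. The step **crosses** an up-set $U$ if $y\in U$ and $x\notin U$. The **first** and **last** steps in direction $\ell$ are
$$e_\ell^\bot=(\emptyset,\{\ell\}),\qquad e_\ell^\top=(\mathrm{Lit}\setminus\{\ell\},\mathrm{Lit}).$$

So $e(U)$ is $1$ if $e$ crosses $U$, and $0$ otherwise. A **square** is a four-element interval of $\Sigma$. Two squares sharing three states coincide, so two distinct steps lie in at most one square. Two steps are **consecutive** if one starts where the other ends, in which case they lie in a square.

**Lemma 1.**

*i) $v\succeq0$ iff $v$ is a non-negative combination of steps. If $\mu\preceq\mu'$, then $\mu'$ can be reached from $\mu$, within $\mathbb P$, by finitely many moves of mass along steps.*

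*ii) For distinct steps $e,e'$, some up-set is crossed by $e$ but not by $e'$.*

*iii) Let $v\in V$ vanish on every up-set crossed by neither $e$ nor $e'$, where $e=e'$ is allowed. If $e,e'$ are consecutive, $v$ is supported on their square. Otherwise $v$ is a linear combination of $e$ and $e'$.*

*Proof.* i) A function on $\Sigma$ that does not decrease along any step is a constant plus a non-negative combination of indicators of up-sets. The first claim follows by Farkas' lemma. For the second, carry out the moves in increasing order of the size of their starting states. Each state then receives all its inflow before it loses any mass.

ii) Let $e=(x,y)$. It crosses both $\{z: z\supseteq y\}$ and $\{z:z\not\subseteq x\}$. If $e'=(x',y')$ crosses both, then $x'\subseteq x$ and $y\subseteq y'$, so $e'=e$.

iii) Partition $\Sigma$ into blocks as follows. If $e,e'$ are consecutive, their square is a block. Otherwise, the connected components of the graph with edges $e,e'$ are blocks. All remaining blocks are singletons. Every block is order-convex.

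For distinct blocks, write $B\to B'$ if some state in $B$ is contained in some state in $B'$. We claim that $\to$ has no cycles. By convexity, a cycle would have to pass through two different non-singleton blocks. These would be the disjoint steps $e=(x,y)$ and $e'=(x',y')$, and we would have $x\subsetneq y'$ and $x'\subsetneq y$. Then $|x|=|x'|$ and $y=x\cup x'=y'$, a contradiction.

Hence the blocks can be linearly ordered so that the union of each final segment is an up-set. No such union is crossed by $e$ or $e'$. So $v$ has total mass $0$ on every block, which gives the claim. ∎

## 3 Axioms of Aggregation

Fix a number $m\geq2$ of agents. A **profile** is a tuple $\boldsymbol\mu=(\mu_1,\dots,\mu_m)\in\mathbb P^m$. It is regular or classical if all its entries are, and profiles are compared by $\preceq$ agent by agent.

**Definition 3.** An **aggregation rule** is a function $F:\mathbb P^m\to\mathbb P$. We consider two axioms.

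- (R1) $F(\mu,\dots,\mu)=\mu$ for all $\mu\in\mathbb P$. (unanimity)
- (R2) If $\boldsymbol\mu\preceq\boldsymbol\mu'$, then $F(\boldsymbol\mu)\preceq F(\boldsymbol\mu')$. (monotonicity)

Axiom (R1) applies only when the agents agree about everything. Axiom (R2) applies only when no agent lowers her probability for any formula. It differs from the monotonicity of Bílková et al. (2020), which concerns entailment and is built into our definition of a rule.

Weighted averages satisfy both axioms. So does the following rule $F^\sqcup$. Let $C$ be the set of literals to which some agent assigns probability 1. Take the equally weighted average, and move the mass of each state $x$ to $x\cup C$. This is unanimous, and it is monotone because $C$ grows with the profile. On point masses, $F^\sqcup$ takes the union of the states, which is Belnap's join in the information order. This example relies on extreme inputs, which the next definition excludes.

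**Definition 4.** A profile is **moderate** if the following hold for all literals $\ell$ and all agents $i,j$, including $i=j$.

- (M1) $\mu_i(\{\ell\})<p_j(\ell)$.
- (M2) $\mu_i(\mathrm{Lit}\setminus\{\ell\})<1-p_j(\ell)$.
- (M3) If $n=1$, then $\mu_i(\emptyset)+\mu_j(\mathrm{Lit})<1$.

It is **weakly moderate** if these hold with $\leq$ in place of $<$.

Condition (M1) says that every agent finds $\ell$ more probable than any agent finds the state supporting $\ell$ *and no other literal*. Condition (M2) is its mirror image. Both sets of profiles are convex. Every unanimous profile is weakly moderate, and every regular unanimous profile is moderate. Hence the weakly moderate profiles form the closure of the moderate ones.

For $n\geq2$, classical measures give no mass to the states in (M1) and (M2). A classical profile is then moderate as soon as $0<p_i(q)<1$ for all agents and atoms.

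For $n=1$, a measure is a four-valued vector $(b,d,u,c)$ of pure belief, pure disbelief, uncertainty and conflict. The conditions read
$$\max(b_i-b_j,\ d_i-d_j)<\min(u_j,c_j),\qquad u_i+c_j<1.$$

We will use one symmetry. The map $x\mapsto\mathrm{Lit}\setminus x$ reverses $\preceq$, exchanges (M1) with (M2), and preserves (M3). Conjugating a rule by this map preserves (R1) and (R2) and fixes each weighted average. We refer to this as **duality**.

## 4 A Characterization Result

**Theorem 1.** *Let $F$ satisfy (R1) and (R2). There are unique weights $\lambda_1,\dots,\lambda_m\geq0$ with sum 1 such that*
$$F(\boldsymbol\mu)=\sum_i\lambda_i\mu_i$$
*for every moderate profile. If $F$ is continuous, the same holds for every weakly moderate profile.*

We call the $\lambda_i$ the **weights of $F$**. Continuity cannot be dropped from the last claim, as $F^\sqcup$ shows on distinct classical point masses for $n\geq2$. For continuous rules, the theorem identifies exactly the profiles on which averaging is forced.

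**Theorem 2.** *Let $\boldsymbol\mu$ not be weakly moderate. Then there is a continuous rule $F$, symmetric in the agents and satisfying (R1) and (R2), whose weights are all $1/m$ but for which $F(\boldsymbol\mu)\neq\frac1m\sum_i\mu_i$.*

Even on such profiles, little freedom remains.

**Theorem 3.** *Let $n\geq2$, and let $F$ satisfy (R1) and (R2) with weights $\lambda_i$. If $F$ is continuous or $\boldsymbol\mu$ is regular, there are $\alpha_\ell,\beta_\ell\geq0$, depending on $\boldsymbol\mu$, such that*
$$F(\boldsymbol\mu)=\sum_i\lambda_i\mu_i+\sum_\ell\alpha_\ell\, e^\top_\ell-\sum_\ell\beta_\ell\, e^\bot_\ell .$$

In words, the rule first averages. It may then move some mass from the states $\mathrm{Lit}\setminus\{\ell\}$ to $\mathrm{Lit}$, and from the states $\{\ell\}$ to $\emptyset$. Every other state receives exactly its average mass.

Before turning to the proofs, we record three consequences of Theorem 1. The first characterizes classical linear pooling.

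**Corollary 1.** *Let $n\geq2$. A continuous map from classical profiles to classical assignments is the restriction of a rule satisfying (R1) and (R2) iff it is a weighted average.*

*Proof.* The moderate classical profiles are dense among all classical profiles, so necessity follows from Theorem 1. For sufficiency, use the same weights on all of $\mathbb P^m$. ∎

The extension is not required to be continuous. The second consequence is that the credulous, cautious, optimist and pessimist policies cannot be retained even for one formula, however the other formulas are treated.

**Corollary 2.** *Let $n\geq1$, $m=2$, and fix a formula $\varphi$. No rule satisfying (R1) and (R2) always assigns $\varphi$ the value $\max(p_1(\varphi),p_2(\varphi))$. The same holds for $\min$.*

*Proof.* Near a regular unanimous profile, $p_1(\varphi)$ and $p_2(\varphi)$ vary independently around their common value. By Theorem 1, the aggregate is a linear function of them there. Neither $\max$ nor $\min$ is. ∎

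The third consequence concerns positive Bayesian updating, $p^\varphi(\psi)=p(\psi\wedge\varphi)/p(\varphi)$. The conflict between averaging and conditioning is well known (Genest and Zidek, 1986). Theorem 1 transfers it to all monotone and unanimous rules.

**Corollary 3.** *Let $n\geq2$, and let $F$ satisfy (R1) and (R2). If $F$ commutes with positive Bayesian updating whenever the updates are defined, there is an agent $i$ with $F(\boldsymbol\mu)=\mu_i$ on all moderate profiles.*

*Proof.* Suppose $0<\lambda_i<1$, and let $\varphi=q\vee r$ for distinct atoms $q,r$. Choose classical $p,\tilde p$, both positive on every classical state, with $p(\varphi)\neq\tilde p(\varphi)$ and $p^\varphi\neq\tilde p^\varphi$. Give $p$ to agent $i$ and $\tilde p$ to all others. This profile and its update are moderate.

Updating first yields the mixture of $p^\varphi$ and $\tilde p^\varphi$ with weight $\lambda_i$ on the former. Aggregating first yields the mixture with weight
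$$\frac{\lambda_ip(\varphi)}{\lambda_ip(\varphi)+(1-\lambda_i)\tilde p(\varphi)}\neq\lambda_i .$$
So every weight is $0$ or $1$. ∎

## 5 From Agreement to Disagreement

This section proves Theorem 1. Throughout, $F$ satisfies (R1) and (R2). We first find the weights by studying agents who almost agree. We then extend the result to regular moderate profiles, and finally remove regularity.

### 5.1 Agents who almost agree

**Lemma 2.** *There are weights $\lambda_i\geq0$ with sum 1 such that $F(\boldsymbol\mu)=\sum_i\lambda_i\mu_i$ on a neighbourhood of every regular unanimous profile.*

*Proof.* For a proper up-set $U$, let $s_U$ be the sum of all steps that do not cross $U$. Write $\|v\|=\sum_x|v(x)|$. If $v\in V$ and $v(U)=0$, then
$$v=\sum_{x\in U}v(x)(\delta_x-\delta_{\mathrm{Lit}})+\sum_{x\notin U}v(x)(\delta_x-\delta_\emptyset).$$
Up to sign, each difference here is a sum of distinct steps not crossing $U$. Hence $v+\tau s_U\succeq0$ whenever $\|v\|\leq\tau$.

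Fix a regular $\nu$ and some $\tau>0$. All measures used below lie within a constant multiple of $\tau$ from $\nu$, with a constant depending only on $n$. We choose $\tau$ so small that they belong to $\mathbb P$.

Call $\mathbf v\in V^m$ *small* if $\|v_i\|\leq\tau/2$ for all $i$, and write $\mathbf v(U)=(v_1(U),\dots,v_m(U))$. For $a\in\mathbb R^m$ and $w\in V$, let $aw=(a_1w,\dots,a_mw)$. Put
$$G(\rho,\mathbf v)=F(\rho+v_1,\dots,\rho+v_m)-\rho\ \in V.$$

Let $\mathbf v,\mathbf v'$ be small with $\mathbf v(U)=\mathbf v'(U)$. By the first paragraph, $\rho+v_i\preceq\rho+\tau s_U+v_i'$ for all $i$. Since $s_U(U)=0$, axiom (R2) gives
$$G(\rho,\mathbf v)(U)\leq G(\rho+\tau s_U,\mathbf v')(U).\tag{1}$$
By (R1), $G(\rho,\mathbf 0)=0$ for every $\rho$. Comparing with $\mathbf 0$ from above and from below, we obtain
$$G(\rho,\mathbf v)(U)=0\quad\text{whenever }\mathbf v(U)=0.\tag{2}$$
By (2) and Lemma 1 iii), $G(\rho,ae)$ is a multiple of $e$ for every step $e$ with $ae$ small. It therefore has the same value on all up-sets crossed by $e$.

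*Comparing different up-sets.* Call two proper up-sets *adjacent* if some step crosses both. This relation is reflexive. It is also connected: every proper up-set is adjacent to some $[\ell]$, and $[\ell]\cap[k]$ is adjacent to both $[\ell]$ and $[k]$. Any two proper up-sets are thus joined by a walk visiting all proper up-sets. By repeating entries, we can arrange that each occurs exactly $L$ times, for one fixed $L$.

Let $s=L\sum_Us_U$. We claim that, for small $\mathbf v$ and $\mathbf v'$,
$$G(\rho,\mathbf v)(U)\leq G(\rho+\tau s,\mathbf v')(U')\quad\text{whenever }\mathbf v(U)=\mathbf v'(U').\tag{3}$$
Let $a$ be the common value and $U=U_1,\dots,U_r=U'$ a walk as above. Choose a step $e_j$ crossing both $U_j$ and $U_{j+1}$. Each $ae_j$ is small, because $2|a_i|\leq\|v_i\|$. Now apply (1) at $U_1,\dots,U_r$ in turn, to the successive pairs in $\mathbf v,ae_1,\dots,ae_{r-1},\mathbf v'$. This proves (3).

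*Linearity.* Fix distinct literals $\ell,k$. Every $v\in V$ satisfies
$$v([\ell])+v([k])=v([\ell]\cap[k])+v([\ell]\cup[k]).\tag{4}$$
Let $\mathbf v,\mathbf v'$ be small with $\mathbf v(U)=a$ and $\mathbf v'(U')=-a$. The tuple $\mathbf w=a(\delta_{\{\ell\}}-\delta_{\{k\}})$ is small. It takes the values $a$ on $[\ell]$ and $-a$ on $[k]$, and vanishes on their intersection and union. By (2) and (4),
$$G(\rho,\mathbf w)([\ell])+G(\rho,\mathbf w)([k])=0\quad\text{for }\rho=\nu\pm\tau s .$$
By (3), the sum $G(\nu,\mathbf v)(U)+G(\nu,\mathbf v')(U')$ lies between these two expressions. So it is $0$. Holding $\mathbf v'$ and $U'$ fixed, we see that $G(\nu,\mathbf v)(U)$ depends only on $a=\mathbf v(U)$. Call it $h(a)$.

Apply (4) to $G(\nu,ae^\bot_\ell+a'e^\bot_k)$, for $a,a'\in[-\tau/8,\tau/8]^m$. This gives $h(a)+h(a')=h(a+a')$. Being bounded and additive near $0$, the function $h$ is linear near $0$, say $h(a)=\sum_i\lambda_ia_i$. Elements of $V$ are determined by their values on up-sets, so
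$$F(\boldsymbol\mu)=\nu+\sum_i\lambda_i(\mu_i-\nu)$$
near $(\nu,\dots,\nu)$. Axiom (R1) gives $\sum_i\lambda_i=1$, and (R2) gives $\lambda_i\geq0$.

Finally, different weighted averages cannot agree on an open set. The weights are thus locally constant in $\nu$. They are constant because the regular measures form a connected set. ∎

From now on, the $\lambda_i$ are these weights, and
$$H(\boldsymbol\mu)=F(\boldsymbol\mu)-\sum_i\lambda_i\mu_i\ \in V$$
is the deviation of $F$ from averaging. The following is immediate from (R2).

**Fact 2.** *If $\boldsymbol\mu'$ arises from $\boldsymbol\mu$ by moving mass along steps that do not cross $U$, then $H(\boldsymbol\mu)(U)\leq H(\boldsymbol\mu')(U)$.*

### 5.2 A continuation principle

To enlarge the region where $H$ vanishes, we adapt the sweeping argument behind the global form of Holmgren's uniqueness theorem (John, 1949; Hörmander, 1983, Section 8.6). Only its geometric part is needed, and we prove it here.

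Let $A$ be an affine subspace of a Euclidean space, $\Omega$ an open subset of $A$, and $Z$ a relatively closed subset of $\Omega$. Suppose that an open ball of $A$ with centre $\mathbf y$ lies in $\Omega\setminus Z$ and has a point $\mathbf z\in Z$ on its boundary. We then say that the linear function $\xi=\langle\mathbf z-\mathbf y,\cdot\rangle$ **touches** $Z$ at $\mathbf z$.

**Lemma 3.** *Let $\Omega$ be bounded and convex, and let $A'\subseteq A$ be an affine subspace that meets $\Omega$ but not $Z$. Suppose that for every $\xi$ touching $Z$ and every $\mathbf x\in\Omega$ there is an $\mathbf r\in\overline\Omega\cap A'$ with $\xi(\mathbf x)\leq\xi(\mathbf r)$. Then $Z$ is empty.*

*Proof.* Suppose $\mathbf x\in Z$, and pick $\mathbf o\in\Omega\cap A'$. For small $\eta>0$ we can write $\mathbf x=(1-\eta)\mathbf x'+\eta\mathbf o$ with $\mathbf x'\in\Omega$. The set
$$D=(1-\eta)(\overline\Omega\cap A')+\eta\mathbf o$$
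is a compact convex subset of $\Omega\cap A'$ and contains $\mathbf o$.

A touching $\xi$ is non-constant on $A$, so it has no maximum on the open set $\Omega$. The hypothesis therefore gives $\xi(\mathbf x')<\xi(\mathbf r)$ for some $\mathbf r\in\overline\Omega\cap A'$. Hence $\xi(\mathbf x)<\max_D\xi$. For $\mathbf x_t=(1-t)\mathbf o+t\mathbf x$, it follows that
$$\xi(\mathbf x_t)<\max_D\xi\qquad\text{for all touching }\xi\text{ and }0<t\leq1.\tag{5}$$

Let $K_t$ be the convex hull of $D\cup\{\mathbf x_t\}$, so that $K_t\subseteq K_1\subseteq\Omega$. Choose $\varepsilon>0$ smaller than both $\operatorname{dist}(D,Z)$ and $\operatorname{dist}(K_1,A\setminus\Omega)$. By continuity, $\operatorname{dist}(K_t,Z)=\varepsilon$ for some $t>0$. This distance is attained at some $\mathbf y\in K_t$ and $\mathbf z\in\overline Z$. By the choice of $\varepsilon$, the point $\mathbf z$ lies in $\Omega$, and hence in $Z$.

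The open $\varepsilon$-ball around $\mathbf y$ lies in $\Omega\setminus Z$. So $\xi=\langle\mathbf z-\mathbf y,\cdot\rangle$ touches $Z$. As $\mathbf y$ is the point of $K_t$ nearest to $\mathbf z$, it maximizes $\xi$ on $K_t$. By (5), $\mathbf y\in D$. This contradicts $\operatorname{dist}(D,Z)>\varepsilon$. ∎

In our applications, $\Omega$ is a set of profiles and $Z$ is the closure in $\Omega$ of the set where $H\neq0$. A linear function on profiles has the form $\xi(\boldsymbol\mu)=\sum_i\sum_x\xi_i(x)\mu_i(x)$. For a step $e=(x,y)$, we write $\xi_i(e)=\xi_i(y)-\xi_i(x)$.

**Fact 3.** *Let $\xi$ touch $Z$ at $\mathbf z$, and suppose that adding $e$ to agent $i$'s measure preserves $A$. If $\xi_i(e)<0$, then $H(\boldsymbol\mu)(U)\leq0$ for all $\boldsymbol\mu\in\Omega$ near $\mathbf z$ and all $U$ not crossed by $e$. If $\xi_i(e)>0$, the same holds with $\geq$.*

*Proof.* Let $\xi_i(e)<0$. For a sufficiently small $\tau>0$, adding $\tau e$ to agent $i$'s measure takes $\mathbf z$ into the open ball from the definition of touching. It does the same for all $\boldsymbol\mu$ near $\mathbf z$. Since $H$ vanishes on that ball, Fact 2 gives the claim. If $\xi_i(e)>0$, subtract $\tau e$ instead. ∎

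### 5.3 Regular profiles

The sign conditions of Fact 3 can rarely be met by a non-zero deviation.

**Lemma 4.** *Let $E^+$ and $E^-$ be sets of at least two steps each. Suppose that some non-zero $v\in V$ satisfies, for all up-sets $U$,*
$$\begin{aligned}v(U)&\geq0\quad\text{if some step in }E^+\text{ does not cross }U,\\ v(U)&\leq0\quad\text{if some step in }E^-\text{ does not cross }U.\end{aligned}\tag{6}$$
*Then $E^+\cup E^-$ lies in one square. If $n=1$, then $E^+$ and $E^-$ partition the four steps, either by direction or into first and last steps.*

*Proof.* First, $v$ is not a multiple of a step. For suppose $v=ce$ with $c>0$. Take $e'\in E^-$ different from $e$. By Lemma 1 ii), some up-set is crossed by $e$ but not by $e'$, and this violates (6). For $c<0$, use $E^+$.

Next, let $e\in E^+$ and let $e',e''\in E^-$ be distinct. By (6), Lemma 1 iii) applies to $v$ with each of the pairs $e,e'$ and $e,e''$. In particular, $e$ differs from $e'$ and $e''$. We show that the three steps lie in a square.

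- Suppose $e$ is consecutive with neither. Then $v$ lies in the span of $e,e'$ and in that of $e,e''$. Three distinct steps are linearly independent, as the graph of steps has no triangles. So $v$ is a multiple of $e$, which is impossible.
- Suppose $e$ is consecutive with just one, say $e'$. Then $v$ is supported on their square, and $v=ce+c''e''$ with $c''\neq0$. So $e''$ lies in that square.
- Suppose $e$ is consecutive with both. Then $v$ is supported on the intersection of two squares containing $e$. As $v$ is not a multiple of $e$, these share a third state and coincide.

Two distinct steps lie in at most one square. Varying first $e$ and then $e''$, we obtain the first claim.

Now let $n=1$ and $\mathrm{Lit}=\{\ell,k\}$. The proper up-sets are the four sets in (4). Each is crossed by exactly two steps, and no two by the same pair. If $v(U)<0$, then $E^+$ is the pair crossing $U$. If $v(U)>0$, then $E^-$ is that pair. So at most one term of (4) is negative, and at most one is positive. As $v\neq0$, there is one of each, and they occur on the same side of (4). The left side gives the partition by direction. The right side gives the partition into first and last steps. ∎

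The next lemma is where (M2) enters, and (M1) by duality.

**Lemma 5.** *Let $\boldsymbol\mu$ be weakly moderate and let $e$ be a step. There is a measure $\rho$, concentrated on states of size at least $2n-1$, such that every $\mu_i$ can be turned into $\rho$ by moving mass along steps other than $e$.*

*Proof.* If $e$ is not a last step, every state other than $\mathrm{Lit}$ has an outgoing step different from $e$. We can then take $\rho=\delta_{\mathrm{Lit}}$.

Let $e=e_\ell^\top$, let $z=\mathrm{Lit}\setminus\{\ell\}$, and put $\theta=\max_i\mu_i(z)$. Mass on a state $x\subsetneq z$ can be sent to $z$ by adding the missing literals other than $\ell$. It can also be sent to $\mathrm{Lit}$ by adding $\ell$ first. Neither route uses $e$, and mass on states containing $\ell$ reaches $\mathrm{Lit}$ without $e$ as well. By weak moderation, $\mu_i(z)\leq\theta\leq1-p_i(\ell)$ for all $i$. So every agent can reach $\rho=\theta\delta_z+(1-\theta)\delta_{\mathrm{Lit}}$. ∎

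**Proposition 1.** *$H$ vanishes on all regular moderate profiles.*

*Proof.* Let $\Omega$ be the set of these profiles, $A$ its affine hull, and $A'$ the subspace on which all agents coincide. By Lemma 2, $Z$ does not meet $A'$. All unanimous profiles lie in $\overline\Omega$. By Lemma 3, it suffices to find, for each touching $\xi$ and each $\boldsymbol\mu\in\Omega$, some $\rho\in\mathbb P$ with
$$\xi(\boldsymbol\mu)\leq\xi(\rho,\dots,\rho).\tag{7}$$

Let $E^+$ be the set of steps $e$ with $\xi_i(e)>0$ for some $i$, and $E^-$ the set of those with $\xi_i(e)<0$ for some $i$. There are profiles with $H\neq0$ arbitrarily near the point of touching. By Fact 3, some non-zero $v$ therefore satisfies (6).

If $|E^-|\leq1$, choose a step $e$ with $E^-\subseteq\{e\}$. The moves in Lemma 5 do not decrease $\xi$, so (7) holds. If $|E^+|\leq1$, use the dual of Lemma 5, which moves mass backwards along steps. In the remaining case, Lemma 4 applies.

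For $n\geq2$, this case cannot occur. Each $\xi_i$ would be constant along all steps outside one square. These steps connect $\Sigma$, since a step of the square can be bypassed by changing a third literal, taking the parallel step, and changing that literal back. So $\xi$ would be constant on $A$.

For $n=1$, there are two possibilities. Suppose $E^+$ consists of the steps in direction $\ell$, and $E^-$ of those in the other direction. Then every $\xi_i$ is maximal at $\{\ell\}$, and $\rho=\delta_{\{\ell\}}$ satisfies (7).

Otherwise, split $\Sigma$ into the pair of singleton states and the pair $\emptyset,\mathrm{Lit}$. One of these pairs, say $x,y$, is such that every $\xi_i$ is at least as large on $x$ and on $y$ as on the other two states. We have
$$\max_i\mu_i(x)+\max_j\mu_j(y)\leq1,$$
by (M1) for the first pair and by (M3) for the second. Choose $\rho$ concentrated on $x,y$ with $\rho(x)\geq\max_i\mu_i(x)$ and $\rho(y)\geq\max_j\mu_j(y)$. Every agent reaches $\rho$ by moving mass from the other two states to $x$ and $y$. This gives (7). ∎

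### 5.4 Profiles with null states

Classical profiles are not regular. Since $F$ need not be continuous, we cannot reach them by taking limits of $F$, and we use the order instead.

**Proposition 2.** *$H$ vanishes on every moderate profile in which the support $S_i$ of each $\mu_i$ is an up-set.*

*Proof.* Fix the supports $S_i$ of such a profile. By (M2) with $i=j$, the set $S_i$ contains, for each $\ell$, a state that is a proper subset of $\mathrm{Lit}\setminus\{\ell\}$. For $n=1$, this means $S_i=\Sigma$, and Proposition 1 applies. So let $n\geq2$. Each $S_i$ then contains all states of size at least $2n-1$, and at least two steps in each direction.

Let $\Omega$ be the set of moderate profiles with exactly these supports. It is convex, and it is open in the affine space $A$ of tuples of signed measures of total mass 1 carried by the $S_i$. Let $A'\subseteq A$ be defined by $p_1(\ell)=\dots=p_m(\ell)$ for all literals $\ell$. We verify the hypotheses of Lemma 3 in five stages.

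*(a) $H\succeq0$ on $\Omega$.* Given $\boldsymbol\mu\in\Omega$, let each agent move mass $\varepsilon$ from $\mathrm{Lit}$ to every other state. For small $\varepsilon$, this gives a regular moderate profile $\boldsymbol\mu^\varepsilon\preceq\boldsymbol\mu$. By (R2) and Proposition 1, $F(\boldsymbol\mu)\succeq\sum_i\lambda_i\mu_i^\varepsilon$. Now let $\varepsilon\to0$.

*(b) Let $\boldsymbol\mu\in\Omega$ and $e\neq e'$. If $H(\boldsymbol\mu)(U)\leq0$ whenever at least one of $e,e'$ fails to cross $U$, then $H(\boldsymbol\mu)=0$.* By (a), $H(\boldsymbol\mu)$ is a non-negative combination of steps. A step $f$ with a positive coefficient would differ from one of $e,e'$, say from $e$. Then $H(\boldsymbol\mu)$ would be positive on an up-set crossed by $f$ but not by $e$, which exists by Lemma 1 ii).

*(c) $A'$ meets $\Omega$.* Give mass $\varepsilon$ to every state in $S_i$ of size at most $2n-2$. Choose the mass of $\mathrm{Lit}\setminus\{\ell\}$ so that $1-p_i(\ell)=1/(4n)$. Put the remaining mass, which is at least $1/2$, on $\mathrm{Lit}$. For small $\varepsilon$, the supports are the $S_i$ and (M1) holds. Condition (M2) holds because some proper subset of $\mathrm{Lit}\setminus\{\ell\}$ has positive mass.

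*(d) $A'$ does not meet $Z$.* First let $\boldsymbol\mu\in\Omega\cap A'$, and let $\theta$ be the common probability of a literal $\ell$. Every $\mu_i$ lies below $\theta\delta_{\mathrm{Lit}}+(1-\theta)\delta_{\mathrm{Lit}\setminus\{\ell\}}$. So (R1) and (R2) give $H(\boldsymbol\mu)([\ell])\leq0$. Every step crosses some $[\ell]$, so (a) yields $H(\boldsymbol\mu)=0$.

Now let $\boldsymbol\mu\in\Omega$ be close to a point of $\Omega\cap A'$, and consider the deficits $\max_jp_j(\ell)-p_i(\ell)$. For each pair $(i,\ell)$, fix two distinct steps in direction $\ell$ within $S_i$. Agent $i$ can remove her deficit for $\ell$ by moving that amount along either step. This changes no other deficit.

If $\boldsymbol\mu$ is close enough, all profiles obtained by removing some of the deficits in this way lie in $\Omega$. We show that $H$ vanishes on each of them, by induction on the number of non-zero deficits. If there are none, the profile lies in $A'$. Otherwise, remove one deficit in each of the two ways. By induction, $H$ vanishes on both results. Fact 2 and (b) then show that it vanishes on the profile itself. So $H=0$ on a neighbourhood of $\Omega\cap A'$ in $\Omega$.

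*(e) Touching functions are bounded as required.* Let $\xi$ touch $Z$. Let $E^-$ be the set of steps $e$ that, for some $i$, lie within $S_i$ and have $\xi_i(e)<0$. If $E^-$ contained two steps, then Fact 3 and (b) would make $H$ vanish near the point of touching. This is impossible, as that point lies in $Z$. So $E^-\subseteq\{e\}$ for some step $e$.

Given $\boldsymbol\mu\in\Omega$, take $\rho$ from Lemma 5. The moves in that lemma stay within the up-sets $S_i$, so $\xi(\boldsymbol\mu)\leq\xi(\rho,\dots,\rho)$. The profile $(\rho,\dots,\rho)$ is weakly moderate and carried by the $S_i$. Its proper mixtures with $\boldsymbol\mu$ therefore lie in $\Omega$, and it belongs to $\overline\Omega\cap A'$.

By Lemma 3, $Z$ is empty. ∎

*Proof of Theorem 1.* Let $\boldsymbol\mu$ be moderate. Let each agent spread a fraction $\varepsilon$ of the mass of every state evenly over the supersets of that state. The resulting profile $\boldsymbol\mu^\varepsilon$ lies above $\boldsymbol\mu$, its supports are up-sets, and it is moderate for small $\varepsilon>0$.

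By (R2) and Proposition 2, $F(\boldsymbol\mu)\preceq\sum_i\lambda_i\mu^\varepsilon_i$. Letting $\varepsilon\to0$ gives $F(\boldsymbol\mu)\preceq\sum_i\lambda_i\mu_i$. The dual rule has the same weights in Lemma 2, so duality gives the reverse inequality. Hence $F(\boldsymbol\mu)=\sum_i\lambda_i\mu_i$.

The weights are unique, since the moderate profiles contain an open set. For continuous $F$, the identity extends to their closure. ∎

## 6 Beyond Moderate Profiles

We now turn to the freedom that Theorem 1 leaves. Each violation of weak moderation can be used to build a non-linear rule.

*Proof of Theorem 2.* Suppose first that $\boldsymbol\mu$ violates the weak form of (M2). For an arbitrary profile, define
$$\alpha_\ell=\max\Big(0,\ \max_i\mu_i(\mathrm{Lit}\setminus\{\ell\})+\max_jp_j(\ell)-1\Big),\qquad F=\frac1m\Big(\sum_i\mu_i+\sum_\ell\alpha_\ell\, e_\ell^\top\Big).$$
Since $\alpha_\ell\leq\sum_i\mu_i(\mathrm{Lit}\setminus\{\ell\})$, the values of $F$ are probability measures. The rule is continuous and symmetric in the agents. It equals the plain average on weakly moderate profiles, and so satisfies (R1).

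By Lemma 1 i), it suffices to check (R2) when one agent moves an amount $t$ along one step $e$. If $e\neq e^\top_\ell$, then $\alpha_\ell$ does not decrease. If $e=e^\top_\ell$, it decreases by at most $t$. The change in $mF$ is thus a non-negative combination of steps, which proves (R2).

At the given profile, some $\alpha_\ell$ is positive. The last steps are linearly independent, so $F$ differs from the average there. A violation of the weak form of (M1) is handled by duality.

It remains to treat (M3), where $n=1$. The signed measure $w=e^\bot_\ell-e^\top_\ell$ is then the same for both literals $\ell$. It has value $1$ on the two singleton states and $-1$ on $\emptyset$ and $\mathrm{Lit}$. Define
$$\gamma=\max\Big(0,\ \max_i\mu_i(\emptyset)+\max_j\mu_j(\mathrm{Lit})-1\Big),\qquad F=\frac1m\Big(\sum_i\mu_i+\gamma w\Big).$$
The values of $F$ are probability measures, since $\gamma$ is at most each of the two inner maxima. Again, $F$ is continuous, symmetric, and equal to the average on weakly moderate profiles.

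Moving an amount $t$ along $e^\top_\ell$ raises $\gamma$ by some $\sigma\in[0,t]$, and so changes $mF$ by $(t-\sigma)e^\top_\ell+\sigma e^\bot_\ell$. Moving $t$ along $e^\bot_\ell$ lowers $\gamma$ by some $\sigma\in[0,t]$, and so changes $mF$ by $(t-\sigma)e^\bot_\ell+\sigma e^\top_\ell$. Hence (R2) holds. At the given profile $\gamma>0$, so $F$ differs from the average there. ∎

*Proof of Theorem 3.* The non-negative combinations of the $e^\top_\ell$ and the $-e^\bot_\ell$ form a closed cone, and regular profiles are dense. It therefore suffices to treat a regular profile.

Choose $\eta>0$ smaller than all the masses $\mu_i(\emptyset)$ and $\mu_i(\mathrm{Lit})$. We work in the class of regular profiles in which all these masses exceed $\eta$. Call a state of size $1$ or $2n-1$ *heavy* if some agent gives it mass greater than $\eta$. A profile in our class without heavy states is moderate, because
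$$\mu_i(\{\ell\})\leq\eta<\mu_j(\mathrm{Lit})\leq p_j(\ell),$$
and dually for (M2).

Call an up-set *central* if it contains all states of size $2n-1$ and none of size $1$. We show that $H(\boldsymbol\mu)(U)=0$ for all central $U$, by induction on the number of heavy states. If there are none, Theorem 1 applies.

Otherwise, by duality, let $z$ be a heavy state of size $2n-1$. Each agent can move her excess over $\eta$ from $z$ up to $\mathrm{Lit}$. Alternatively, all agents can move it down to a fixed $y\subset z$ of size $2n-2$. Since $2n-2\geq2$, either operation gives a profile in our class with fewer heavy states.

By induction and Fact 2, the first operation shows that $H(\boldsymbol\mu)(U)\leq0$ for all central $U$. The second shows that $H(\boldsymbol\mu)(U)\geq0$ if moreover $y\in U$. So $H(\boldsymbol\mu)$ vanishes on every central up-set containing some such $y$. If a central $U$ contains none, choose two of them, $y$ and $y'$. Then $H(\boldsymbol\mu)$ vanishes on the central up-sets $U\cup\{y\}$, $U\cup\{y'\}$ and $U\cup\{y,y'\}$. By additivity it vanishes on $U$, which completes the induction.

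For a state $y$ with $2\leq|y|\leq2n-2$, the up-set $\{x:|x|>|y|\}$ is central and remains so when $y$ is added. Hence $H(\boldsymbol\mu)(y)=0$. Moreover, $H(\boldsymbol\mu)$ has total mass $0$ on the states of size at least $2n-1$, and thus also on those of size at most $1$. It follows that
$$H(\boldsymbol\mu)=\sum_\ell\alpha_\ell\, e^\top_\ell-\sum_\ell\beta_\ell\, e^\bot_\ell$$
for some real $\alpha_\ell$ and $\beta_\ell$.

To determine the signs, let $U$ be the up-set of states that contain $\ell$ and at least one other literal. Among the first and last steps, only $e^\top_\ell$ crosses $U$. So $\alpha_\ell=H(\boldsymbol\mu)(U)$.

Move all excess over $\eta$ from the singleton states down to $\emptyset$. Move all excess from each $\mathrm{Lit}\setminus\{k\}$ down to a subset of size $2n-2$, chosen to contain $\ell$ if $k\neq\ell$. The result is moderate, and $\boldsymbol\mu$ arises from it by moves that do not cross $U$. Fact 2 gives $\alpha_\ell\geq0$. By duality, $\beta_\ell\geq0$. ∎

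## 7 Conclusions

For a single proposition and its negation, gaps and gluts allow aggregation policies that have no classical counterpart. For entire belief sets, the same feature narrows the options, because it makes probability assignments comparable. A unanimous rule that respects these comparisons must average on all moderate profiles. If it is continuous and there are at least two atoms, any remaining deviation is confined to states within one literal of total ignorance or total conflict.

Requirements close to ours occur in the study of information fusion. Dubois et al. (2016) count forms of unanimity and information monotonicity among their basic principles. Idempotent rules for combining belief functions have been investigated by Cattaneo (2003) and by Destercke and Dubois (2011). A measure on $\Sigma$ is formally an unnormalized Dempster-Shafer mass function on a frame with $2n$ elements, and $\preceq$ is the specialization order. Our theorems can thus also be read as statements about idempotent combination rules that preserve specialization in each argument.

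That preserving an order can force linearity is familiar from the Alexandrov-Zeeman theorem on causal automorphisms (Zeeman, 1964). That theorem concerns bijections of a whole space. Here unanimity takes the place of invertibility, and the boundedness of the simplex leaves room for the exceptions of Theorem 2. The presence of incomparable states is essential. If the states formed a chain, the maximum of the agents' probabilities on each up-set would define a coherent, monotone and unanimous rule. A single Belnap-Dunn atom already rules this out.

Two questions remain. We have not described discontinuous rules on profiles that are neither regular nor moderate, where examples such as $F^\sqcup$ arise. Also, our arguments move mass both towards gaps and towards gluts. They do not determine the corresponding region for rules defined only on probabilities with gaps, or only on probabilities with gluts.
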